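# Multilevel Schwarz Methods for Elliptic Eigenvalue Problems in $o(N\log(1/\varepsilon))$ Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider symmetric, uniformly elliptic second order operators with bounded measurable coefficients in dimension $d\ge3$, discretized by linear elements with $N$ unknowns on a quasi-uniform mesh. Multigrid methods spend order $NL$ operations to obtain $L=\log_2(1/\varepsilon)$ bits. We show that in exact real arithmetic this is not optimal. Any eigenvalue below a fixed bound can be computed to $L$ bits in $O(N\sqrt L+NL/(\log N)^{1/(2d-1)})$ operations. For $d=3$ a randomized method needs $O(NL^{8/9}\log L+L)$ operations on average. No spectral gap or initial approximation is assumed, and the same bounds hold for linear systems. The results concern operation counts only, and we do not claim numerical stability.

## 1.1 Introduction

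A multilevel method is usually called optimal if it reduces the error by a fixed factor in $O(N)$ operations, so that $L$ correct bits cost $O(NL)$. Chan and Sharapov [CS96] proposed to reach this complexity for the lowest eigenpair by applying a Schwarz method recursively. We show that a recursive Schwarz method can do asymptotically better, even in three and more dimensions and for coefficients without any smoothness.

Uniform convergence of Rayleigh quotient multigrid near the solution was proved by Cai, Mandel and McCormick [CMM97]. Eigensolvers with multigrid preconditioners were studied by Knyazev and Neymeyr [KN03], and recent domain decomposition eigensolvers include [CSX23] and [LX26]. These analyses do not give less than order $N$ work per bit. Full multigrid [Hac85] costs $O(N)$, but it stops at the discretization error.

Among direct methods, nested dissection [Geo73] is superlinear in $N$. Its compressed variants ([HY16], [CCB20]) are nearly linear in $N$ under rank assumptions, but for $d\ge3$ their cost bounds grow faster than linearly in $L$. Fast transforms require special coefficients. To our knowledge $O(NL)$ has remained the best bound for general coefficients and $d\ge3$, even for linear systems, unless $L$ exceeds a power of $N$.

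One way to gain many bits in a single sweep is to use a rich coarse space. Local solutions of an elliptic equation admit very accurate low-dimensional approximations, as shown by Bebendorf and Hackbusch [BH03] and Babuška and Lipton [BL11]. Hauck, Ma and Peterseim [HMP26] obtained the sharp rate in the continuous setting. Strehlow, Ma and Scheichl [SMS24] combined such spaces with the restricted additive Schwarz method of Cai and Sarkis [CS99]. With the sharp rate, subdomains that are $s$ mesh widths across yield order $s$ bits per sweep. However, a subdomain solve with nested dissection factors costs order $s^{d-2}$ per unknown. For $d\ge3$ nothing is gained, even before the coarse problem is paid for.

In this work we reduce both costs. The coarse problem is solved by multigrid of the second kind [Hac85], with levels that differ in the number of functions per subdomain. The subdomain problems are reduced to a cross-section by marching [BR77], which a small perturbation makes possible on any mesh. For $d=3$ the reduced matrix is inverted with the block projections of Eberly et al. [EGG07]. In general dimension we group subdomains with equal rounded matrices, in the spirit of [ADKF70], and use rectangular matrix multiplication [LR83]. A globally and quadratically convergent subspace iteration transfers the result to eigenvalues.

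## 1.2 A subspace iteration for the eigenvalue problem

We study the problem

$$-\operatorname{div}(\mathbf a\nabla u)+pu=\lambda u\quad\text{in }\Omega,\qquad u|_{\partial\Omega}=0. \tag{1.1}$$

**Assumption 1** *$\Omega\subset\mathbb R^d$, $d\ge3$, is a bounded Lipschitz polytope. The coefficients are measurable, with $\mathbf a=\mathbf a^T$, $0<\alpha I\le\mathbf a\le\beta I$ and $0\le p\le\beta$. The space $V$, of dimension $N\ge2$, consists of the continuous piecewise linear functions vanishing on $\partial\Omega$ over a shape-regular, quasi-uniform simplicial mesh of size $h$.*

Let $a(\cdot,\cdot)$ be the energy form, $(\cdot,\cdot)$ the $L^2$ product and $\|\cdot\|_0$ the $L^2$ norm. The discrete problem is

$$Au=\lambda Mu, \tag{1.2}$$

with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. We fix a number $\Lambda$ and seek any $\lambda_k\le\Lambda$ to accuracy $\varepsilon=2^{-L}$, where $L\ge2$ is an integer.

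The input consists of the mesh and the assembled matrices. We charge one unit for an exact addition, subtraction, multiplication, division, square root or comparison of real numbers, and for an ordinary index operation. Taking the integer part of a real number is not an available operation. Positive constants $C,c$ depend only on $\Omega,\alpha,\beta,\Lambda$ and the mesh regularity, and the algorithms may use them. Put

$$W_1=N\sqrt L+\frac{NL}{(\log N)^{1/(2d-1)}},\qquad W_2=NL^{8/9}\log L .$$

Divide $\Omega$ into simplices $\Omega_1,\dots,\Omega_J$, independently of $h$, and let $\pi$ be the $L^2$ projection onto the piecewise constants. By the Poincaré inequality we can choose the simplices so that

$$\Lambda\|v-\pi v\|_0^2\le\tfrac19\,a(v,v). \tag{1.3}$$

Let $\chi_j=(\Lambda/|\Omega_j|)^{1/2}1_{\Omega_j}$. For $0\le\sigma\le\Lambda$ define

$$a_\sigma(u,v)=a(u,v)-\sigma(u,v),\qquad b_\sigma(u,v)=a_\sigma(u,v)+\sum_{j=1}^J(\chi_j,u)(\chi_j,v).$$

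The sum equals $\Lambda(\pi u,\pi v)$, so (1.3) gives $b_\sigma(v,v)\ge\frac89a(v,v)$. The following iteration is a shifted form of the upscaling method of Målqvist and Peterseim [MP15].

**Algorithm 1 (Subspace iteration with a moving shift)**

> Set $\sigma_0=\Lambda/2$. For $i=0,1,\dots$ until $2^i\ge L+C$, with $\eta_i=c\,4^{-2^i}$:
>
> 1. For $j=1:J$, solve $b_{\sigma_i}(w_j,v)=(\chi_j,v)$, $v\in V$, with relative energy error at most $\eta_i$. Call the result $\tilde w_j$.
> 2. By bisection, find an upper bound $\theta_i$ within $\eta_i$ of the $k$-th Ritz value of (1.2) on $\operatorname{span}\{\tilde w_j\}$.
> 3. Set $\sigma_{i+1}=\min(\theta_i,\Lambda)$.

**Theorem 1** *Let Assumption 1 hold and let $\lambda_k\le\Lambda$. A number $\theta$ and a vector $u\neq0$ with*

$$\lambda_k\le\theta\le(1+\varepsilon)\lambda_k,\qquad \|Au-\theta Mu\|_{A^{-1}}\le\varepsilon\|u\|_A$$

*can be computed*

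*(a) deterministically, in at most $CW_1$ operations;*

*(b) if $d=3$, in an expected number of at most $C(W_2+L)$ operations, by an algorithm that draws random integers and whose output is always correct.*

Thus the work per unknown and per bit tends to zero whenever $N$ and $L$ both tend to infinity. For example, in three dimensions any accuracy $h^m$, with $m$ fixed, costs $O(N(\log N)^{4/5})$. The constants do not involve gaps between eigenvalues.

The main part of the proof is the corresponding statement for linear systems.

**Theorem 2** *Let Assumption 1 hold, let $q,\chi_1,\dots,\chi_J$ be bounded functions ($J=0$ is allowed), and suppose that*

$$b(u,v)=\int_\Omega(\mathbf a\nabla u\cdot\nabla v+quv)+\sum_{j=1}^J(\chi_j,u)(\chi_j,v) \tag{1.4}$$

*satisfies $b(v,v)\ge\alpha'\|\nabla v\|_0^2$ on $V$, with $\alpha'>0$. Given the matrix of the integral and the load vectors of the $\chi_j$, a linear system with the form $b$ can be solved with relative energy error $\varepsilon$*

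*(a) deterministically in $CW_1$ operations;*

*(b) if $d=3$, in an expected number of $CW_2$ operations, with output that is always correct.*

*Here $C$ also depends on $\alpha'$, $J$ and the bounds for $q$ and $\chi_j$.*

*Proof of Theorem 1, assuming Theorem 2.* We may assume that $h$ is below a small constant. Otherwise $N$ is bounded, and we treat (1.2) itself as we treat the Ritz problem below. Then $V$ contains functions $\psi_j$ supported in $\Omega_j$ with $(\chi_j,\psi_j)=1$ and $\|\psi_j\|_a\le C$.

Consider one step, with shift $\sigma$ and tolerance $\eta$. Put $\lambda=\lambda_k$, $x=|\sigma-\lambda|/\Lambda$ and $V^0=V\cap\ker\pi$. On $V^0$ we have $a_\sigma\ge\frac89a$. The space $\mathcal W_\sigma=\operatorname{span}\{w_j\}$ is the $a_\sigma$-orthogonal complement of $V^0$, and $V=\mathcal W_\sigma\oplus V^0$ with uniformly bounded projections.

The coefficients of $w=\sum c_jw_j$ are $c_j=b_\sigma(w,\psi_j)$, and $\|w_j\|_a\le C$. Hence

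$$\Big\|w-\sum c_j\tilde w_j\Big\|_a\le C\eta\|w\|_a. \tag{1.5}$$

Project the span of the first $k$ eigenvectors onto $\mathcal W_\lambda$ along $V^0$. The form $a_\lambda$ is nonpositive on that span and positive definite on $V^0$. So the image has dimension $k$, and $a_\lambda\le0$ on it. For $w$ in the image, choose $y\in V^0$ with $w+y\in\mathcal W_\sigma$. By (1.3),

$$\tfrac89\|y\|_a^2\le a_\sigma(y,y)=-a_\sigma(w,y)=(\sigma-\lambda)(w-\pi w,y)\le\tfrac x9\|w\|_a\|y\|_a .$$

Let $\tilde w$ be the approximation (1.5) of $w+y$. It depends linearly on $w$, and $\|w\|_a\le2\|\tilde w\|_a$. Since $a_\lambda(w,y)=0$,

$$a_\lambda(\tilde w,\tilde w)\le a_\lambda(y,y)+C\eta\|w\|_a^2\le(x^2/16+C\eta)\|\tilde w\|_a^2 .$$

The min-max principle now gives $0\le(\theta_i-\lambda)/\Lambda\le x^2/8+C\eta_i$. As $|\sigma_0-\lambda|\le\Lambda/2$, induction yields

$$|\sigma_i-\lambda|\le\Lambda2^{-2^i},\qquad 0\le\theta_i-\lambda\le\Lambda2^{-2^{i+1}}.$$

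Since $\lambda\ge c$, the eigenvalue bound follows.

In the last step, write the matrix of $a_\theta$ in an $L^2$-orthonormal basis of $\operatorname{span}\{\tilde w_j\}$. It has an eigenvalue of modulus at most $\eta$. Let $u$ be given by a null vector if the matrix is singular, and by the largest column of its inverse otherwise. Then $|a_\theta(u,\tilde w)|\le C\eta\|u\|_a\|\tilde w\|_a$ on the span.

Split $v\in V$ as $w+y$ with $w\in\mathcal W_\sigma$ and $y\in V^0$. By (1.5), $w$ is close to the span and $u$ is close to $\mathcal W_\sigma$, which is $a_\sigma$-orthogonal to $y$. Therefore

$$|a_\theta(u,v)|\le C(\eta+|\theta-\sigma|)\|u\|_a\|v\|_a\le\varepsilon\|u\|_a\|v\|_a .$$

Step $i$ uses $J$ solves with $O(2^i)$ bits, $O(N)$ operations to form the Ritz matrices, and $O(2^i)$ inertia computations of order $J$. These costs sum geometrically to the stated bounds. ∎

The remaining sections prove Theorem 2.

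## 1.3 Subdomain correction and local approximation

Rescale lengths by $1/h$, where $h$ is now the largest diameter of an element in the maximum norm, and multiply $b$ by $h^{2-d}$. Extend functions by zero outside $\Omega$. Write $\|v\|=\|\nabla v\|_0$. Let $|v|$ be the Euclidean norm of the nodal values, and $|v|_D$ the same norm over the nodes in $D$. Unless stated otherwise, "node" means a node not on $\partial\Omega$.

We use the standard inequalities

$$\|v\|\le C|v|,\qquad |v|\le Ch^{-1}\|v\|,\qquad |v-\bar v_D|_D\le Cs\|\nabla v\|_{L^2(D^+)}. \tag{1.6}$$

Here $D$ is a cube with side of order $s\ge1$, $\bar v_D$ is the mean over $D$, and $D^+$ is $D$ enlarged by 1.

The matrix of (1.4) is $B=K+GG^T$. The symmetric matrix $K$ has bounded entries and couples only mesh neighbors. The matrix $G$ has $J$ columns $g_j$, with entries $O(h^{1+d/2})$. Although $K$ may be indefinite, the Friedrichs inequality gives a constant $c_0$ such that for $s\le c_0/h$

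$$v^TKv\ge c\|v\|^2\ge cs^{-2}|v|^2\quad\text{if $v$ is supported in a cube of side $4s$.} \tag{1.7}$$

The method has two integer parameters. The first, $t$, is a power of two and measures the number of bits gained per cycle. The second, $s$, is the size of the subdomains. We require

$$t\ge t_0,\qquad 32t\le s\le t^2,\qquad s\le c_0/h, \tag{1.8}$$

where $t_0$ is a large constant power of two. Put $\gamma=2^{-4t}$.

**Rounding.** With $\kappa=K\mathbf 1$ we have

$$v^TKv=\sum_x\kappa_xv_x^2-\tfrac12\sum_{x\ne y}K_{xy}(v_x-v_y)^2 .$$

Round the off-diagonal entries symmetrically to multiples of $\gamma$. If $x$ has a neighbor on $\partial\Omega$, round $\kappa_x$ to a multiple of $\gamma$. Otherwise $\kappa_x=O(h^2)$, and we round it to a multiple of $\gamma h^2$. The rounded row sums define the new diagonal. Round the entries of $G$ to multiples of $\gamma h^{1+d/2}$.

By bisection this takes $O(Nt)$ operations, and each row is then described by $O(t)$ bits. By (1.6) and the identity above, $v^TKv$ and $v^TBv$ change by at most $C\gamma\|v\|^2$.

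It is therefore enough to solve the rounded system with relative error $C2^{-t}$. Iterative refinement with residuals of the original system then reaches $\varepsilon$ in $O(1+L/t)$ cycles. From now on $B,K,G,\kappa$ denote the rounded data, which retain the properties above.

**The Schwarz step.** Partition the nodes by a grid of half-open cubes $Q$ of side $s$, called boxes. There are order $N/s^d$ nonempty boxes. Let $Q^*$ be the concentric cube of side $3s$, and $K_{Q^*}$ the principal submatrix for its nodes.

Number the nodes lexicographically by the unit cells that contain them, breaking ties by their original indices. The cells are found in $O(N)$ operations by walking through the mesh. In this numbering, $(K_{Q^*})_{ij}=0$ for $|i-j|\ge n$, where $n=\lceil Cs^{d-1}\rceil$. Let $S$ have ones in the positions $(i,i+n)$ and zeros elsewhere, and define

$$R_Q=(K_{Q^*}+\gamma S)^{-1}. \tag{1.9}$$

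The perturbation will be used in Section 1.5. By (1.7),

$$\|R_Q\|_2\le Cs^2,\qquad \|R_Q-K_{Q^*}^{-1}\|_2\le Cs^4\gamma. \tag{1.10}$$

The restricted Schwarz operator $R$ and its error propagator $E$ are

$$(Rf)|_Q=(R_Qf|_{Q^*})|_Q,\qquad E=I-RB .$$

Since $|Bv|\le C\|v\|_B$, we have $\|E\|_B\le Cs^2$. We shall show that the range of $E$ is very close to a space with few functions per box.

We first need a discrete counterpart of the estimate in [HMP26]. Let $D_\rho$ be the closed cube of half-side $\rho\le s$ about the center $x_Q$ of a box. Let $\mathcal H_\rho$ be the Euclidean space of vectors $v$ on the nodes of $D_\rho$ such that $(Kv)_x=0$ at all nodes of $D_{\rho-1}$. Singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ are continued by zeros.

**Lemma 1** *For every integer $1\le\tau\le s/8$, the restriction map $\mathcal H_s\to\mathcal H_{s/2}$ satisfies $\varsigma_r\le2^{-\tau}$ for $r\ge C\tau^{d-1}$.*

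*Proof.* Let $4\le\ell\le\rho/2$ and $v\in\mathcal H_\rho$. Put $\zeta(x)=\max(\rho-1-|x-x_Q|_\infty,0)$, and let $f\in V$ have nodal values $\zeta_xv_x$. Since $\sum_x\zeta_x^2v_x(Kv)_x=0$, (1.7) gives

$$c\|f\|^2\le f^TKf=-\tfrac12\sum_{x,y}K_{xy}(\zeta_x-\zeta_y)^2v_xv_y\le C|v|^2 .$$

On $D_{\rho-\ell+1}$ we have $\zeta\ge\ell/2$. Subdivide this cube dyadically, stopping as soon as the side of a piece is at most $\vartheta$ times the minimum of $\zeta$ on it. The number of pieces is at most

$$C\vartheta^{-d}\int_{D_{\rho-\ell+1}}\zeta^{-d}\le C\vartheta^{-d}(\rho/\ell)^{d-1}.$$

If $f$ has mean zero on every piece, the Poincaré inequality gives

$$|v|_{D_{\rho-\ell}}^2\le C\int_{D_{\rho-\ell+1}}f^2/\zeta^2\le C\vartheta^2\|f\|^2\le C\vartheta^2|v|^2 .$$

Fix $\vartheta$ so that the last factor $C\vartheta^2$ is at most $1/16$.

Now pass from $\mathcal H_s$ to $\mathcal H_{s/2}$ in $\tau$ restrictions of width $\ell=s/(2\tau)$. Each has norm at most 1, and each has $\varsigma_{\nu+1}\le1/4$ for a common integer $\nu\le C\tau^{d-1}$. The product of its first $2\nu$ singular values is thus at most $4^{-\nu}$. This product is the norm of an exterior power, so it is submultiplicative. For the composition we obtain $\varsigma_{2\nu}^{2\nu}\le4^{-\nu\tau}$. ∎

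Let $H_Q$ be the submatrix of $R_Q$ whose rows are the nodes of $Q$ and whose columns are the nodes of $Q^*$ that have a neighbor outside $Q^*$. Order its columns by pivoted Gram–Schmidt: at each step take a column farthest from the span of those already taken.

Let $\tau_0$ be the least power of two with $\tau_0\ge(d+5)\log_2s$. Put $\tau_j=2^j\tau_0$ for $j=0,\dots,m$, where $\tau_m=t$. Let $X_j(Q)$ be the space of vectors on $Q$ spanned by the restrictions of

$$\mathbf 1,\quad R_Q\kappa,\quad R_Qg_1,\ \dots,\ R_Qg_J, \tag{1.11}$$

together with the first $r_j=\lceil C_1\tau_j^{d-1}\rceil$ columns of $H_Q$ (all of them if there are fewer). Here $C_1$ is a sufficiently large constant. The spaces $X_j=\bigoplus_QX_j(Q)$ are nested. Let $P_j$ be the Euclidean projection onto $X_j$.

**Lemma 2** *$\|(I-P_j)E\|_B\le2^{-\tau_j}$ for $j=0,\dots,m$.*

*Proof.* Write $\tau=\tau_j$. Lemma 1 with $4\tau$ in place of $\tau$, together with (1.7) and (1.10), gives $\varsigma_r(H_Q)\le Cs^42^{-4\tau}$ for some $r\le r_j/2$.

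The distances selected by pivoted Gram–Schmidt are nonincreasing. The product of the first $2r$ of them is the volume spanned by $2r$ columns. It is therefore at most

$$\varsigma_1\cdots\varsigma_{2r}\le(Cs^2)^r(Cs^42^{-4\tau})^r.$$

Thus every column lies within $Cs^32^{-2\tau}$ of $X_j(Q)$. There are $O(s^{d-1})$ columns, so

$$\|(I-P_j)H_Q\|_2\le Cs^{d+3}2^{-2\tau}. \tag{1.12}$$

Let $v\in V$, let $D$ be $Q^*$ enlarged by 1, and put $\mu=\bar v_D$ and $v'=v-\mu\mathbf 1$. Then

$$(Bv)|_{Q^*}=K_{Q^*}v'-z+\mu\kappa+GG^Tv ,$$

where $z$ collects the couplings to nodes outside $Q^*$. It is supported on the column nodes of $H_Q$, and $|z|\le C|v'|_D$. Using (1.9), we find on $Q$

$$Ev=\big(\mu\mathbf 1-\mu R_Q\kappa-R_QGG^Tv\big)+H_Qz+\gamma R_QSv' .$$

The bracket belongs to $X_j(Q)$. By (1.10), (1.12) and (1.6),

$$|(I-P_j)Ev|_Q\le Cs^{d+4}2^{-2\tau}\|\nabla v\|_{L^2(D^+)} .$$

The cubes $D^+$ have bounded overlap. Summing the squares and using $\|\cdot\|_B\le C|\cdot|$ and $2^{\tau}\ge s^{d+5}$ proves the claim for large $t_0$. ∎

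## 1.4 Coarse correction and the recursive method

We represent members of $X_m$ in an orthonormal basis $U$. On each box it is obtained by orthonormalizing first the vectors (1.11) and then the selected columns, omitting dependent vectors. In these coordinates $P_j$ is a truncation.

The matrix $U$ is not stored. Each basis vector is a multiple of $\mathbf 1$ plus the image under $R_Q$ of a combination of $\kappa$, the $g_j$ and at most $r_m$ unit vectors. We store the coefficients of these combinations. A product with $U$ or $U^T$ then costs, per box, one application of $R_Q$ or $R_Q^T$ and $O(s^d+r_m^2)$ further operations.

We also precompute

$$U^TRKU,\qquad U^TKU,\qquad U^TRG,\qquad U^TG. \tag{1.13}$$

The first two matrices have a bounded number of nonzero blocks per box, and the last two have $J$ columns. The cost of the precomputation is counted in Section 1.5.

Let $\Pi$ be the $B$-orthogonal projection onto $X_0$. We approximate it with an auxiliary space preconditioner [Xu96].

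**Lemma 3** *There is a linear map $\tilde\Pi:V\to X_0$ with $(1+\|E\|_B)\|\tilde\Pi-\Pi\|_B\le2^{-\tau_0}$, such that the coordinates of $\tilde\Pi v$ are obtained from those of $P_0Bv$ in $O(s\log^{2d}s)$ operations per box.*

*Proof.* Refine a fixed triangulation of $\Omega$ uniformly until its rescaled mesh size is of order $s$. Let $V_s$ be the corresponding linear element space with zero boundary values. The BPX preconditioner $B_s$ ([BPX90], [Osw94]) costs $O(\dim V_s)=O(N/s^d)$ and satisfies $c\|w\|^2\le w^TB_s^{-1}w\le C\|w\|^2$.

Define $T:V_s\to X_0$ by $(Tw)|_Q=\bar w_Q\mathbf 1$. The inverse of the preconditioner $I+s^{-2}TB_sT^T$ on $X_0$ has the quadratic form

$$\mathcal N(x)=\min_{w\in V_s}\big(|x-Tw|^2+s^2w^TB_s^{-1}w\big).$$

Let $I_hw\in V$ be the nodal interpolant of $w$. The gradient of $w$ is constant on simplices of volume of order $s^d$, so $\|I_hw\|\le C\|w\|$ and $|I_hw-Tw|\le Cs\|w\|$. Hence $\|Tw\|\le Cs\|w\|$, and $\|x\|^2\le C\mathcal N(x)$.

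Conversely, the Scott–Zhang interpolant $w\in V_s$ of $x$ satisfies $\|w\|\le C\|x\|$ and $\|x-w\|_0\le Cs\|x\|$ [SZ90]. By (1.6),

$$|x-Tw|^2\le2\sum_Q|x-\bar x_Q|_Q^2+C\|x-w\|_0^2\le Cs^2\|x\|^2.$$

Thus $\mathcal N(x)\le Cs^2\|x\|^2$, and the preconditioned Galerkin matrix has condition number $O(s^2)$.

The required accuracy is a fixed power of $1/s$, so $O(s\log s)$ Chebyshev steps from the zero vector suffice. Each costs $O(r_0^2)=O(\log^{2d-2}s)$ per box. ∎

Define

$$F=(I-\tilde\Pi)E,\qquad F_j=(I-\tilde\Pi)P_jE,\qquad \delta_j=2\cdot2^{-\tau_j}.$$

The range of $F_j$ lies in $X_j$. Since $(I-\Pi)P_0=0$, Lemmas 2 and 3 give

$$\|F\|_B\le\delta_0\le\tfrac1{100},\qquad \|F-F_j\|_B\le\delta_j,\qquad \delta_{j+1}=\delta_j^2/2. \tag{1.14}$$

If $Bu=f$, then

$$(I-F)u=Rf+\tilde\Pi(u-Rf). \tag{1.15}$$

The right side is computable, because $B(u-Rf)=f-BRf$ is known. We solve this equation of the second kind recursively.

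**Algorithm 2 (Recursive coarse solver $x=Z_jy$)**

> If $j=0$, return $y$. Otherwise set $x=0$ and repeat three times:
>
> 1. $z=y-x+F_jx$,
> 2. $x=x+z+Z_{j-1}F_{j-1}z$.
>
> Return $x$.

These formulas define linear maps on all of $V$. When $y\in X_j$, every intermediate vector lies in $X_j$, and the argument of $Z_{j-1}$ lies in $X_{j-1}$.

Put $Y_{j+1}=I+Z_jF_j$. One *cycle* consists of computing the right side $y$ of (1.15) and returning $Y_{m+1}y$.

**Lemma 4** *A cycle has relative error at most $4\cdot2^{-t}$ in the $B$-norm. It uses a bounded number of rounds, in each of which $R_Q$ or $R_Q^T$ is applied once on every box, and $O(N+Nt^{2d-2}/s^d)$ other operations.*

*Proof.* All norms in this proof are $B$-norms. We show by induction that

$$\|I-Z_j(I-F)\|\le2\delta_j. \tag{1.16}$$

For $j=0$ this follows from (1.14). If (1.16) holds for $j$, then $\|Z_j\|\le1.1$ and $\|Y_{j+1}\|\le1.1$. The identity

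$$I-Y_{j+1}(I-F)=\big[I-Z_j(I-F)\big]F+Z_j(F-F_j)(I-F)$$

gives

$$\|I-Y_{j+1}(I-F)\|\le1.2\,\delta_j. \tag{1.17}$$

For $j<m$, the operator $\Delta=I-Y_{j+1}(I-F_{j+1})$ therefore has norm at most $2\delta_j$. Algorithm 2 gives

$$Z_{j+1}=(I+\Delta+\Delta^2)Y_{j+1},\qquad I-Z_{j+1}(I-F_{j+1})=\Delta^3.$$

Consequently $\|Z_{j+1}\|\le1.2$ and

$$\|I-Z_{j+1}(I-F)\|\le8\delta_j^3+1.2\,\delta_{j+1}\le2\delta_{j+1}.$$

This proves (1.16). The error bound is (1.17) with $j=m$.

Outside the call to $Z_m$, a cycle applies $B$, $R$, $U$, $U^T$ and $\tilde\Pi$ a bounded number of times. Inside that call it works only with coordinates. By (1.13) and Lemma 3, applying $F_j$ or $F_{j-1}$ to a member of $X_j$ costs $O(r_j^2+s\log^{2d}s)$ per box.

Level $j$ is called $3^{m-j}$ times, whereas $r_j^2\le C4^{-(d-1)(m-j)}t^{2d-2}$. Also $3^m\le t^{1.6}$. The total per box is thus

$$O(t^{2d-2}+t^{1.6}s\log^{2d}s)=O(t^{2d-2}+s^d). \qquad ∎$$

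## 1.5 Fast subdomain solvers

It remains to apply $R_Q$ at a cost much smaller than $t$ per unknown.

Apart from the last $n$ equations, equation $i$ of $(K_{Q^*}+\gamma S)x=f$ reads

$$x_{i+n}=\gamma^{-1}\Big(f_i-\sum_{j<i+n}K_{ij}x_j\Big). \tag{1.18}$$

So $x_1,\dots,x_n$ determine all other entries in $O(s^d)$ operations. The last $n$ equations become a system for $x_1,\dots,x_n$. Its matrix $\Phi_Q$ is nonsingular because $K_{Q^*}+\gamma S$ is. If $Q^*$ has at most $n$ nodes, put $\Phi_Q=K_{Q^*}$.

We have obtained two facts:

* A product with $\Phi_Q$ costs $O(s^d)$.
* A product with $R_Q$ costs $O(s^d)$ plus one product with $\Phi_Q^{-1}$, a matrix of order $O(s^{d-1})$.

Both hold for the transposes too, since a linear straight-line program can be transposed at the same cost up to a constant factor.

*Proof of Theorem 2(a).* Let $t$ be the largest power of two not exceeding $\min(\sqrt L,\ c(\log N)^{1/(2d-1)})$, or $t_0$ if that is larger. Put $s=\lceil t^{2-2/d}\rceil$. Then (1.8) holds unless $N$ is bounded, in which case we use Gaussian elimination.

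For a box $Q$ we need $\Phi_Q^{-1}$, the basis coefficients, and the corresponding block rows of (1.13). All of these are determined by the rounded data in a fixed number of layers of boxes around $Q$.

List these data cell by cell, identifying each neighbor by its cell offset and its position within its cell. This gives a string of $O(ts^d)=O(t^{2d-1})$ bits, which we call the *pattern* of $Q$. For small $c$ there are at most $C\sqrt N$ different patterns. A binary trie groups the boxes by pattern in $O(Nt)$ operations.

We carry out the precomputation once per pattern, by dense linear algebra. This costs a fixed power of $s$ per pattern, and hence $O(N)$ altogether.

Lotti and Romani [LR83] proved that the exponent $\omega(1,1,k)$ for multiplying an $n\times n$ matrix by an $n\times n^k$ matrix satisfies $\inf_k(\omega(1,1,k)-k)=1$. Thus there is an integer $k=k(d)$ for which such a product takes $O(n^{k+1+1/(d-1)})$ operations. By splitting into batches, a matrix of order at most $n$ can be applied to $\nu$ vectors in

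$$O\big((\nu+n^k)\,n^{1+1/(d-1)}\big)=O\big((\nu+n^k)s^d\big)$$

operations.

In each round of Lemma 4, we apply $\Phi_Q^{-1}$ or its transpose in this way to all boxes with the same pattern. The sum over the patterns is $O(N+\sqrt N\,n^ks^d)=O(N)$.

Since $t^{2d-2}\le s^d$, a whole cycle costs $O(N)$. The total is $O(Nt+NL/t)=O(W_1)$. ∎

In three dimensions we can treat each box separately, with no restriction relating $t$ to $\log N$.

**Lemma 5** *Let $d=3$. After a precomputation of expected cost $O(s^6)$, both $R_Q$ and $R_Q^T$ can be applied exactly in $O(s^{7/2}\log s)$ operations.*

*Proof.* Form $\Phi_Q$ in $O(s^5)$ operations. Put $k=\lceil\sqrt s\rceil$, and pad $\Phi_Q$ with an identity block to order $k\ell$, where $\ell=O(s^{3/2})$. Use Gaussian elimination to find a row permutation for which all leading principal minors are nonzero. Call the resulting matrix $\Phi$.

Let $e$ be the $k\ell\times\ell$ matrix made of $k$ stacked identities. Put

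$$D=\operatorname{diag}(\xi_1I_\ell,\dots,\xi_kI_\ell),\qquad \Psi=D\Phi D,$$

$$\mathcal K=[\,e,\Psi e,\dots,\Psi^{k-1}e\,],\qquad \mathcal K'=[\,e,\Psi^Te,\dots,(\Psi^T)^{k-1}e\,]^T .$$

Theorem 2.1 and Corollary 2.2 of [EGG07] state that, when the leading minors of $\Phi$ of orders $\ell,2\ell,\dots,k\ell$ are nonzero, $\det\mathcal K$ and $\det\mathcal K'$ are nonzero polynomials in the $\xi_i$. Their product has degree less than $2\ell k^2$.

By the Schwartz–Zippel lemma, independent uniform choices $\xi_i\in\{1,\dots,4\ell k^2\}$ make both matrices nonsingular with probability at least $1/2$. We test this in $O(s^6)$ operations and repeat on failure. Then

$$\Phi^{-1}=D\mathcal K\mathcal M^{-1}\mathcal K'D,\qquad \mathcal M=\mathcal K'\Psi\mathcal K=\big(e^T\Psi^{i+j+1}e\big)_{0\le i,j<k}.$$

A product with $\mathcal K'$, or by Horner's rule with $\mathcal K$, requires $O(k)$ products with $\Phi$. It therefore costs $O(s^{7/2})$.

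For $\mathcal M^{-1}$ we use displacement rank [KKM79]. Reversing the block rows of $\mathcal M$ gives a block Toeplitz matrix $\mathcal T$. If $\Sigma$ is the block down-shift, then $\mathcal T-\Sigma\mathcal T\Sigma^T$ has rank at most $2\ell$. The two Schur complements of

$$\begin{pmatrix}\mathcal T&\Sigma\\ \Sigma^T&\mathcal T^{-1}\end{pmatrix}$$

have equal rank. Hence $\mathcal T^{-1}-\Sigma^T\mathcal T^{-1}\Sigma=\Gamma_1\Gamma_2^T$, where the factors have $2\ell$ columns and are found in $O(s^6)$ operations. As $\Sigma^k=0$,

$$\mathcal T^{-1}=\sum_{i=0}^{k-1}(\Sigma^T)^i\,\Gamma_1\Gamma_2^T\,\Sigma^i .$$

Applying this formula to a vector amounts to $O(\ell^2)$ scalar convolutions of length $k$. With the fast Fourier transform they cost $O(\ell^2k\log k)=O(s^{7/2}\log s)$. Transposing the program handles $R_Q^T$. ∎

*Proof of Theorem 2(b).* Let $t$ be the least power of two with $t\ge\max(t_0,L^{7/27})$, and put $s=\lceil t^{8/7}\rceil$.

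Suppose first that $s\le c_0/h$, so that (1.8) holds. On each box we apply Lemma 5 and form $H_Q^TH_Q$ with $O(s^2)$ subdomain solves. Pivoted Cholesky factorization of this matrix gives the Gram–Schmidt order of the columns in $O(s^6)$ operations.

The Gram matrix of the spanning vectors, the basis coefficients and the blocks (1.13) take $O(r_m)$ further solves and $O(r_m^3)$ operations per box. Since $r_m=O(s^2)$, the expected cost of the whole precomputation is $O(Ns^3)$.

By Lemmas 4 and 5, a cycle costs

$$O\big(N\sqrt s\log s+Nt^4/s^3\big)=O(Nt^{4/7}\log t).$$

The total for $O(1+L/t)$ cycles is

$$O\big(Nt^{24/7}+NLt^{-3/7}\log t\big)=O(W_2).$$

If $s>c_0/h$, then $N\le Cs^3$ and we march through the whole domain. Use the unrounded matrix, and let $S$ be the shift by $n=O(h^{-2})$ in the global lexicographic numbering. Solve $(B+c\varepsilon h^2S)u=f$ exactly. By (1.6), its solution has relative error at most $\varepsilon$.

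To solve this system, regard $u_1,\dots,u_n$ and the $J$ entries of $G^Tu$ as the unknowns. Marching as in (1.18) reduces it to a dense system of order at most $n+J$. The cost is $O(nN+n^3)=O(N^2)=O(Ns^3)=O(W_2)$. ∎

Part (b) uses only classical matrix multiplication and the fast Fourier transform. In both parts the constants are very large and the recurrence (1.18) amplifies rounding errors. The theorems therefore give neither a practical floating point method nor a bound on bit complexity. We do not know whether the exponents are optimal, or whether a bound $O(NL^{1-c})$ for linear systems holds uniformly in $N$ and $L$ when $d\ge4$.
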